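# Optimal Mistake–Query Trade-offs for Conservative and Aggressive Selective Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A selective sampler classifies the nodes of a graph one by one and pays for only some of their labels. Yang, Zhao, Zheng and Li bounded the mistakes of their aggressive sampler AGS by the hinge loss of a linear model, a term quadratic in the outputs of that model, and a term logarithmic in the horizon. Their theorem gives no advance guarantee on the number of queries. We determine the optimal form of such a bound. For $T$ inputs in the unit ball of $\mathbb R^d$, models of norm at most $U$, and $B$ expected queries, we give a polynomial-time aggressive sampler whose expected mistakes exceed $\frac12+\varepsilon$ times the hinge loss by**

$$O_\varepsilon\Big(D+\frac TB\cdot\frac dk\log\big(1+\tfrac{kU^2}{d}\big)\Big),\qquad D=d\log\big(1+\tfrac{U^2}d\big),\quad k=\log\big(e+\tfrac BD\big).$$

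**We prove a matching lower bound whenever $d\ge2$ and the coefficient of $T/B$ exceeds an absolute constant. For conservative samplers we show that the optimal excess is $\Theta(TD/B)$, so learning from correctly predicted labels gains up to a logarithmic factor. The rate $TD/B$ is attained on non-separable data with $O_\varepsilon(d^2)$ operations in every round, the same order as AGS.**

***Keywords*—Selective Sampling, Mistake Bounds, Label Complexity, Graph Node Classification**

## I. Introduction

In social and citation networks the links are cheap to observe, while the class of a node often has to be supplied by a person. *Selective sampling* models this situation. The nodes arrive in sequence, and the learner predicts each label and then decides whether to buy it. A *conservative* sampler learns only from its mistakes. An *aggressive* sampler also learns from labels that it predicted correctly.

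Yang, Zhao, Zheng and Li [1] represent each node by $d$ Laplacian eigenvector coordinates and run a second-order sampler, AGS, on these vectors. Their main result ([1], Theorem 2) states that for every $\mathbf u\in\mathbb R^d$ the number $M$ of mistakes satisfies

$$\mathbb E[M]\le \mathbb E\Big[\sum_{t\in\mathcal U}\ell_t(\mathbf u)\Big]+\frac h2\mathbf u^\top\mathbb E[\mathbf A_{\mathcal U}]\mathbf u+\frac1{2h}\mathbb E\Big[\sum_{t\in\mathcal D}\mathbf x_t^\top\mathbf A_t^{-1}\mathbf x_t\Big]-\mathbb E[V].\tag{1}$$

Here $\ell_t$ is the hinge loss, $\mathcal U$ is the set of update rounds, $\mathcal D$ is the set of rounds with a forced query, and $V$ counts updates without a mistake. The matrix $\mathbf A_t$ is a regularized correlation matrix of the inputs used for updates, and $\mathbf A_{\mathcal U}$ is its final value.

This bound leaves three issues open. First, its second term contains $\sum_{t\in\mathcal U}(\mathbf u^\top\mathbf x_t)^2$, so a model is charged for being right by a wide margin. Second, the accompanying query bound is the sum of the algorithm's own query probabilities, which is unknown before the run. Third, the term $-\mathbb E[V]$ does not by itself separate aggressive from conservative learning, because the other terms change with the update set.

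We address all three. The table gives the excess of $\mathbb E[M]$ over the stated multiple of the hinge loss when $B$ queries are allowed. The quantity $\Delta(k_B)$ is the coefficient of $T/B$ in the abstract. It lies between $D/\log(e+B/D)$ and $D$.

| Sampler | Hinge coefficient | Excess | Time per round |
|---|---|---|---|
| Conservative (Theorem 1) | $1+\varepsilon$ | $TD/B$, optimal among conservative samplers | $O_\varepsilon(d^2)$ |
| Aggressive (Theorem 2) | $\frac12+\varepsilon$ | $TD/B$ | $O_\varepsilon(d^2)$ |
| Aggressive (Theorem 3) | $\frac12+\varepsilon$ | $D+T\Delta(k_B)/B$, optimal among all samplers | polynomial |

Section II reviews earlier work and Section III fixes the setting. Section IV presents the algorithms and their bounds, and Section V proves the lower bounds. Section VI concludes, and the Appendix contains the remaining proofs.

## II. Related Work

*Vector-based Setting:* Bound (1) descends from the second-order Perceptron [2] and its randomized selective versions [3], [4], all of which contain the quadratic term. From [3] we borrow the device of querying with probability inversely proportional to the progress that a mistake would bring. Randomized prediction gives a horizon-free excess of order $U^2$ for hinge-type losses [5], and we use that idea as well.

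Logarithmic dependence on $U$ is known through exponential weights, for the logistic loss [6], [7] and for margin-based benchmarks [8]. Those bounds grow with $T$, and the algorithms cost far more than $d^2$ per round. The fast method of [9] has regret linear in $U$.

On separable data, cutting-plane methods make $O(d\log(dU))$ mistakes [10], [11]. They can be run with quadratic work per step [12], also deterministically [13]. We therefore regard the separable, fully supervised case of Theorem 1 as known. Discarding constraints of small leverage is due to Vaidya [10], and revisiting a constraint once its slack has changed substantially is due to Atkinson and Vaidya [14].

*Limited Feedback:* Uniform sampling is the classical way to meet a label budget [15]. With a perfect expert, Castro, Hellström and van Erven [16] query with probability inversely proportional to the logarithm of the inverse minority weight.

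The work closest to Theorem 3 is that of Sayedi, Zadimoghaddam and Blum [17]. On separable data they trade mistakes against abstentions by thresholding the volume of the version space, and a logarithmic saving of labels is implicit in that trade-off. Our gate is a hinge-loss version of their rule, analyzed with a Gaussian comparator as in [18]. The trees in our lower bounds are instances of mistake trees [19] and their extension to abstentions [20].

*Graph-based Setting:* Gu et al. [21] introduced a conservative second-order sampler on spectral features, and [1] added aggressive updates. Neither work proves a lower bound.

To our knowledge, three results here are new: the tight trade-off in $d,U,T,B$ under the hinge loss, the separation between conservative and aggressive samplers, and the excess $O(D)$ on non-separable data in quadratic time.

## III. Problem Setting

### A. Notations

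Vectors and matrices are bold, logarithms are natural, $(a)_+=\max(a,0)$, $\operatorname{sign}(0)=1$, and $\|\mathbf u\|_{\mathbf A}^2=\mathbf u^\top\mathbf A\mathbf u$. Constants in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$. Running time counts operations on real numbers.

### B. Protocol and Complexity Measures

An arbitrary sequence $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ is fixed in advance, with $\mathbf x_t\in\mathbb R^d$, $\|\mathbf x_t\|\le1$ and $y_t\in\{\pm1\}$. The graph features of [1] are a special case (Section IV-E). In round $t$ the learner sees $\mathbf x_t$, predicts $\hat y_t$, and may then query $y_t$. We write $M$ for the number of mistakes, queried or not, and $Q$ for the number of queries. The hinge losses are

$$\ell_t(\mathbf u)=(1-y_t\mathbf u^\top\mathbf x_t)_+,\qquad L(\mathbf u)=\sum_{t=1}^T\ell_t(\mathbf u).$$

Given a norm bound $U\ge1$ and an integer budget $1\le B\le T$, define

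$$\Delta(k)=\frac dk\log\Big(1+\frac{kU^2}d\Big),\qquad D=\Delta(1),\qquad k_B=\log\Big(e+\frac BD\Big).\tag{2}$$

The function $\Delta(k)$ is decreasing and $k\Delta(k)$ is increasing. In particular, $D/k\le\Delta(k)\le D$ for $k\ge1$. Also $D\ge\log2$.

**Definition 1.** *A sampler is conservative if its prediction and its query probability are functions of $\mathbf x_t$ and an internal state, and this state changes only after a queried mistake.*

The algorithm CGS of [1] is conservative in this sense.

## IV. Algorithms

We first construct an update that avoids the quadratic term in (1). We then use it in a conservative sampler and in two aggressive samplers, and finally specialize the results to graphs.

### A. Online Learning with Bands

A second-order learner keeps each past input in its matrix forever, and this produces the quadratic term. We instead give each stored input a *band*. When the model reaches the edge of that band, the input loses weight and its band widens.

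Fix $\varepsilon\in(0,\frac12]$ and $\mathbf A_0\succ0$, and put

$$\rho=\frac{\varepsilon^3}{40},\qquad \omega_j=16^{-j},\qquad\theta_j=\frac\varepsilon2\,8^j,\qquad K=\Big\lceil\frac{1000\,d}{\rho^3}\Big\rceil .$$

The state consists of a vector $\mathbf w$, initially $\mathbf 0$, and a list of *records* $(\mathbf v_i,c_i,j_i)$, initially empty. We call $j_i$ the *level* of record $i$. We maintain

$$\mathbf A=\mathbf A_0+\sum_i\omega_{j_i}\mathbf v_i\mathbf v_i^\top,\qquad|\mathbf v_i^\top\mathbf w-c_i|\le\theta_{j_i}\ \text{ for all }i.\tag{3}$$

For $\mathbf z\in\mathbb R^d$, let $\kappa(\mathbf z)$ be the largest $\kappa\in[0,1]$ such that $\kappa^2\mathbf z^\top\mathbf A^{-1}\mathbf z\le\rho$ and $\mathbf w+\kappa\mathbf A^{-1}\mathbf z$ satisfies the inequalities in (3). The value $\kappa=0$ is always feasible.

**Algorithm 1** STEP$(\mathbf z)$

1. Set $\kappa=\kappa(\mathbf z)$ and $\mathbf w\leftarrow\mathbf w+\kappa\mathbf A^{-1}\mathbf z$.
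2. *Full step.* If $\kappa=1$, return.
3. *Insertion.* If $\kappa^2\mathbf z^\top\mathbf A^{-1}\mathbf z=\rho$, append the record $(\kappa\mathbf z,\kappa\mathbf z^\top\mathbf w,0)$. If there are now $K+1$ records, evict one of smallest leverage $\omega_{j_i}\mathbf v_i^\top\mathbf A^{-1}\mathbf v_i$. Return.
4. *Promotion.* Otherwise some inequality in (3) is tight. Increase the level of one such record by one.

A step makes at most two rank-one changes to $\mathbf A$. After each, the Sherman–Morrison formula updates $\mathbf A^{-1}$ in $O(d^2)$ operations and each number $\mathbf v_i^\top\mathbf A^{-1}\mathbf v_i$ in $O(d)$. Computing $\kappa(\mathbf z)$ takes one ratio test per record. Hence the memory and the worst-case time of a step are $O(Kd)=O_\varepsilon(d^2)$.

Consider any sequence of steps, indexed by $t\in\mathcal U$. Let $\mathcal I\subseteq\mathcal U$ be the set of insertions, $I=|\mathcal I|$, and $P$ the number of promotions. Let $W$ be the sum of $4^j$ over all promotions, where $j$ is the level before the promotion. Thus $P\le W$.

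**Lemma 1.** *Let $\mathbf w_t$ be the model before step $t$. For any $\mathbf u$, the numbers $e_t=\kappa_t\mathbf z_t^\top(\mathbf u-\mathbf w_t)$ satisfy*

$$\sum_{t\in\mathcal U}e_t-\varepsilon\sum_{t\in\mathcal I}|e_t|+\frac{15}{128}\varepsilon^2W\le\frac12\|\mathbf u\|_{\mathbf A_0}^2+\frac\rho2(|\mathcal U|+I).$$

*Proof:* Let $\mathbf A$ be the matrix before step $t$, and $\mathbf w_t^+$ the model after it. Expanding the square and using $\kappa_t^2\mathbf z_t^\top\mathbf A^{-1}\mathbf z_t\le\rho$ gives

$$e_t-\frac\rho2\le\frac12\|\mathbf u-\mathbf w_t\|_{\mathbf A}^2-\frac12\|\mathbf u-\mathbf w_t^+\|_{\mathbf A}^2.$$

Sum over $t$ and split $\mathbf A$ as in (3). The part belonging to $\mathbf A_0$ telescopes to at most $\frac12\|\mathbf u\|^2_{\mathbf A_0}$.

Now fix the record $(\mathbf v,c,\cdot)$ inserted at step $t$. Put

$$a=\mathbf v^\top\mathbf u-c=e_t-\rho,\qquad s=\mathbf v^\top\mathbf w-c,\qquad g(s)=as-s^2/2.$$

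At insertion $s=0$. A later step that moves $s$ to $s^+$ while the record has level $j$ contributes $\omega_j(g(s^+)-g(s))$.

Let $j^*$ be the last level of the record. Let $s_j$ be the value of $s$ when its time at level $j$ ends, whether by promotion, eviction or the end of the run. Then $|s_j|=\theta_j$ for $j<j^*$, and $|s_{j^*}|\le\theta_{j^*}$. Summing by parts, the total contribution of the record is

$$\begin{aligned}\sum_{j<j^*}(\omega_j-\omega_{j+1})g(s_j)+\omega_{j^*}g(s_{j^*})&\le|a|\sum_{j\ge0}\omega_j\theta_j-\frac{15}{32}\sum_{j<j^*}\omega_j\theta_j^2\\&=\varepsilon|a|-\frac{15}{128}\varepsilon^2\sum_{j<j^*}4^j.\end{aligned}$$

Since $\varepsilon|a|\le\varepsilon|e_t|+\rho/2$, summing over the records proves the lemma. ■

A stored input therefore costs an amount linear in $\mathbf u$. To count insertions, let $H=\log(\det\mathbf A/\det\mathbf A_0)$, where $\mathbf A$ is the final matrix.

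**Lemma 2.** $I\le\frac54\,(H/\rho+W)$.

The proof is in the Appendix.

### B. Selective Sampling

Set $\eta=\rho(1+2\varepsilon)/(2\varepsilon)$ and $\zeta=\eta-\rho/2=\rho(1+\varepsilon)/(2\varepsilon)$.

**Definition 2.** *Given $h\in(0,1]$, the score, the confidence and the query probability in round $t$ are*

$$p_t=\frac{\mathbf w_t^\top\mathbf x_t}\zeta,\qquad\Theta_t=\frac{(|p_t|-1)_+}4\;\kappa\big(-\operatorname{sign}(p_t)\mathbf x_t\big),\qquad q_t=\frac h{1+\Theta_t}.$$

The confidence multiplies the margin by the length of the step that a mistake would trigger. Since $q_t\le h$, we always have $\mathbb E[Q]\le hT$.

**Algorithm 2** CBS and ABS: Conservative and Aggressive Banded Sampling

In each round $t$:

1. CBS predicts $\operatorname{sign}(p_t)$. ABS predicts $+1$ with probability $(1+p_t)/2$, clipped to $[0,1]$.
2. Query $y_t$ with probability $q_t$, independently of the prediction.
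3. After a query, CBS calls STEP$(y_t\mathbf x_t)$ if $\hat y_t\ne y_t$, and ABS calls it if $y_tp_t<1$.

Both analyses rest on one inequality. Put $b_t=(1-y_tp_t)/2$ and

$$\Gamma(\mathbf u)=\frac{\varepsilon^2}{120}\|\mathbf u\|^2_{\mathbf A_0}+\frac{67}{\varepsilon^3}H.$$

**Lemma 3.** *Suppose STEP$(y_t\mathbf x_t)$ is called in the rounds $t\in\mathcal U$, and $y_tp_t\le1$ in each of them. Then for every $\mathbf u$,*

$$\sum_{t\in\mathcal U}\min(b_t,1)(1+\Theta_t)\le\Big(\frac12+\varepsilon\Big)\sum_{t\in\mathcal U}\ell_t(\mathbf u)+\Gamma(\mathbf u).$$

The proof is in the Appendix.

The final list has at most $K$ records, and each stores an input multiplied by a number of absolute value at most one. Monotonicity of the determinant and the AM–GM inequality therefore give

$$H\le\min\Big\{\log\det\Big(\mathbf I+\mathbf A_0^{-1}\sum_{t\in\mathcal U}\mathbf x_t\mathbf x_t^\top\Big),\ d\log\Big(1+\frac Kd\max_t\mathbf x_t^\top\mathbf A_0^{-1}\mathbf x_t\Big)\Big\}.\tag{4}$$

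The *standard tuning* is $\mathbf A_0=(d/U^2)\mathbf I$ if $U^2\ge d$, and $\mathbf A_0=\mathbf I/\rho$ otherwise. Under it there is a constant $C_1=C_1(\varepsilon)$ such that, on every run,

$$\Gamma(\mathbf u)\le C_1D\qquad\text{for all }\|\mathbf u\|\le U.\tag{5}$$

In the first case this follows from (4), $K/d=O_\varepsilon(1)$ and $\|\mathbf u\|_{\mathbf A_0}^2\le d\le D/\log2$. In the second case every step is full, so $H=0$, and $U^2\le2D$.

### C. Conservative Setting

**Theorem 1.** *On every sequence and for every $\mathbf u$, CBS satisfies*

$$\mathbb E[M]\le(1+2\varepsilon)L(\mathbf u)+\frac2h\mathbb E[\Gamma(\mathbf u)].$$

*With the standard tuning and $h=B/T$, we have $\mathbb E[Q]\le B$, and the last term is at most $2C_1TD/B$ for $\|\mathbf u\|\le U$.*

*Proof:* A mistake causes an update with probability $h/(1+\Theta_t)$, so $\mathbb E\sum_{t\in\mathcal U}(1+\Theta_t)=h\,\mathbb E[M]$. On a mistake $b_t\ge\frac12$. Moreover, $\mathbb E\sum_{t\in\mathcal U}\ell_t(\mathbf u)\le hL(\mathbf u)$ because $q_t\le h$. Take expectations in Lemma 3 and apply (5). ■

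### D. Aggressive Setting

The next theorem is the direct counterpart of (1).

**Theorem 2.** *ABS uses $O_\varepsilon(d^2)$ operations in every round. On every sequence and for every $\mathbf u$,*

$$\mathbb E[M]\le\frac1h\,\mathbb E\Big[\Big(\frac12+\varepsilon\Big)\sum_{t\in\mathcal U}\ell_t(\mathbf u)+\frac{\varepsilon^2}{120}\mathbf u^\top\mathbf A_0\mathbf u+\frac{67}{\varepsilon^3}H\Big],\qquad\mathbb E[Q]\le hT.\tag{6}$$

*With the standard tuning, $\mathbb E[M]\le(\frac12+\varepsilon)L(\mathbf u)+C_1D/h$ for all $\|\mathbf u\|\le U$.*

*Proof:* Condition on the past. If $y_tp_t\ge1$, there is neither a mistake nor an update. Otherwise a mistake has probability $\min(b_t,1)$ and an update has probability $h/(1+\Theta_t)$. The left side of Lemma 3 thus has expectation $h\,\mathbb E[M]$, which gives (6). The last claim follows from $q_t\le h$ and (5). ■

**Remark.** *In (6) the initial matrix $\mathbf A_0$ replaces the accumulated matrix of (1), and by (4) the term $H$ is bounded independently of $T$. The effect can be exponential. AGS always updates in its first round, so for every choice of its parameters the two middle terms of (1) add up to at least*

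$$\tfrac h2\|\mathbf u\|_{\mathbf A_1}^2+\tfrac1{2h}\|\mathbf x_1\|^2_{\mathbf A_1^{-1}}\ge|\mathbf u^\top\mathbf x_1|.$$

*This can equal $U$, whereas the corresponding terms of (6) are $O_\varepsilon(d\log(1+U^2/d))$ for $h=1$.*

To go below $TD/B$, we place a *gate* in front of ABS. The gate holds a probability density $\pi$ on models and answers when almost all of them agree. It passes the other rounds to ABS, which samples them at a higher rate. Learning from correct labels is what keeps these rounds rare.

Let $\varepsilon\le\frac1{10}$ and $k=\frac14\log(B/D)$. Choose $k_0=k_0(\varepsilon)$ so that every $k\ge k_0$ satisfies

$$\varepsilon^2k\ge1,\qquad24C_1k^2\le e^k.\tag{7}$$

When $k\ge k_0$, put

$$q=\frac B{3T},\qquad\delta=e^{-3k},\qquad\sigma^2=\frac{\varepsilon^2}{8k},\qquad\sigma_0^2=\sigma^2+\frac{4U^2}d.$$

**Algorithm 3** GAS: Gated Aggressive Sampling

All copies of ABS use the standard tuning. If $k<k_0$, run ABS with $h=B/T$. Otherwise start from $\pi=\mathcal N(\mathbf 0,\sigma_0^2\mathbf I)$ and proceed as follows in round $t$.

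1. For $y=\pm1$, estimate $\alpha_y=\pi\{\mathbf w:y\,\mathbf w^\top\mathbf x_t<1-\varepsilon\}$ to within $\delta/2$.
2. If the estimate for some $y$ is at most $3\delta/2$, call the round *confident* and predict $y$. Otherwise call it *uncertain* and pass it to a copy of ABS with $h=\min(1,kq)$.
3. Independently, with probability $q$, query $y_t$ for the gate and update it:
   - after a confident mistake, multiply $\pi(\mathbf w)$ by $e^{-k\ell_t(\mathbf w)}$ and normalize;
   - after any uncertain round, multiply $\pi(\mathbf w)$ by $e^{-\varepsilon k\ell_t(\mathbf w)}$ and normalize.
4. Once $\lceil T/k\rceil$ rounds have been uncertain, *shut* the gate and pass all remaining rounds to a fresh copy of ABS with $h=q$.

The gate and the two copies of ABS use separate randomness and do not share labels.

Fix $\|\mathbf u\|\le U$. Let $M_c$ and $L_c$ be the number of mistakes and the hinge loss of $\mathbf u$ on confident rounds, and let $S$ be the number of uncertain rounds.

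**Lemma 4.** *If $k\ge k_0$ and all estimates have the stated accuracy, then*

$$\mathbb E[M_c]+\frac\delta{8k}\mathbb E[S]\le\Big(\frac12+2\varepsilon\Big)\mathbb E[L_c]+\varepsilon L(\mathbf u)+\frac{48}{\varepsilon^2}\cdot\frac TB\,\Delta(k).$$

*Proof:* For an update of the gate in round $t$, let $\beta_t\in\{k,\varepsilon k\}$ be its exponent and $Z_t=\int e^{-\beta_t\ell_t}d\pi$ its normalizer.

After a confident mistake, $\alpha_{-y_t}\le2\delta$, and $\ell_t\ge2-\varepsilon$ outside the set defining $\alpha_{-y_t}$. Hence

$$Z_t\le2\delta+e^{-(2-\varepsilon)k}\le3e^{-(2-\varepsilon)k},$$

and (7) gives $-\log Z_t\ge(2-2\varepsilon)k$.

In an uncertain round, $\ell_t>\varepsilon$ on a set of mass $\alpha_{y_t}\ge\delta$. Hence $Z_t\le1-\delta(1-e^{-\varepsilon^2k})$, and $-\log Z_t\ge\delta/2$.

Let $\pi_1$ be the prior and $\nu=\mathcal N((1+\varepsilon)\mathbf u,\sigma^2\mathbf I)$. On every run the normalizers telescope, and Jensen's inequality gives

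$$\sum_t-\log Z_t=-\log\int e^{-\sum_t\beta_t\ell_t}d\pi_1\le\mathrm{KL}(\nu\|\pi_1)+\sum_t\beta_t\int\ell_t\,d\nu,\tag{8}$$

where the sums run over the updates of the gate. Since $\|(1+\varepsilon)\mathbf u\|^2+d\sigma^2\le d\sigma_0^2$,

$$\mathrm{KL}(\nu\|\pi_1)\le\frac d2\log\frac{\sigma_0^2}{\sigma^2}=\frac d2\log\Big(1+\frac{32kU^2}{\varepsilon^2d}\Big)\le\frac{16}{\varepsilon^2}k\Delta(k).$$

For any $\boldsymbol\xi$,

$$\ell_t((1+\varepsilon)\mathbf u+\boldsymbol\xi)\le(1+\varepsilon)\ell_t(\mathbf u)+(-y_t\boldsymbol\xi^\top\mathbf x_t-\varepsilon)_+.$$

For $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, the last term has mean at most $\sigma e^{-\varepsilon^2/(2\sigma^2)}=\sigma e^{-4k}\le\delta/(4k)$. Each summand on the right of (8) is therefore at most $(1+\varepsilon)\beta_t\ell_t(\mathbf u)+\delta/4$.

Move the terms $\delta/4$ to the left. There, an update after a confident mistake contributes at least $(2-3\varepsilon)k$, and an update after an uncertain round at least $\delta/4$. Given the past and the type of the round, the gate queries with probability $q$. Taking expectations and dividing by $qk$ yields

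$$(2-3\varepsilon)\mathbb E[M_c]+\frac\delta{4k}\mathbb E[S]\le(1+\varepsilon)\big(\mathbb E[L_c]+\varepsilon L(\mathbf u)\big)+\frac{16\Delta(k)}{\varepsilon^2q}.$$

Divide by $2-3\varepsilon$ and use $\varepsilon\le\frac1{10}$. ■

**Theorem 3.** *Let $\varepsilon\in(0,\frac1{10}]$. On every sequence GAS satisfies $\mathbb E[Q]\le B$ and, for all $\|\mathbf u\|\le U$,*

$$\mathbb E[M]\le\Big(\frac12+3\varepsilon\Big)L(\mathbf u)+O_\varepsilon\Big(D+\frac TB\,\Delta(k_B)\Big).\tag{9}$$

*For fixed $\varepsilon$ it runs in time polynomial in $d$, $T$ and $\log(2U)$.*

*Proof:* If $k<k_0$, then $k_B=O_\varepsilon(1)$ and $D\le k_B\Delta(k_B)$, so Theorem 2 suffices. Assume $k\ge k_0$. Then $1\le k\le T$ and $k\le k_B\le5k$.

The gate and the fresh copy of ABS act in disjoint rounds and together make at most $qT$ expected queries. The first copy makes at most $kq\lceil T/k\rceil\le2qT$. Hence $\mathbb E[Q]\le3qT=B$, whether or not the estimates are accurate.

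Appendix C computes the estimates in polynomial time, with total failure probability at most $1/T$. Replacing each inaccurate estimate by the true value changes $\mathbb E[M]$ by at most $1=O(D)$. We may therefore assume that all estimates are accurate.

Conditionally on the randomness of the gate, each copy of ABS receives a fixed sequence. Theorem 2 gives

$$\mathbb E[M]\le\mathbb E[M_c]+\Big(\frac12+\varepsilon\Big)\big(L(\mathbf u)-\mathbb E[L_c]\big)+\frac{C_1D}{\min(1,kq)}+\Pr[\text{shut}]\,\frac{C_1D}q.$$

The third term is at most $C_1D+3C_1T\Delta(k)/B$, because $D/k\le\Delta(k)$. By Markov's inequality and (7), the fourth is at most

$$\frac{k\,\mathbb E[S]}T\cdot\frac{3C_1TD}B=3C_1ke^{-4k}\,\mathbb E[S]\le\frac\delta{8k}\mathbb E[S].$$

Lemma 4 now gives (9) with $\Delta(k)$ in place of $\Delta(k_B)$. Finally, $\Delta(k)\le(k_B/k)\Delta(k_B)\le5\Delta(k_B)$. ■

**Remark.** *GAS does not need to know $L(\mathbf u)$. If noise makes too many rounds uncertain, the same noise pays for shutting the gate. The coefficient $\frac12$ cannot be lowered with an excess sublinear in $T$. Indeed, if every $\mathbf x_t$ equals a unit vector $\mathbf u$ and the labels are fair coins, then $\mathbb E[M]=T/2$ and $\mathbb E[L(\mathbf u)]=T$.*

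### E. Low Rank Graph Features

Let $\mathbf L$ be the Laplacian of a graph with $n$ nodes. Let the rows of $\mathbf X\in\mathbb R^{d\times n}$ be orthonormal eigenvectors for its smallest eigenvalues $\lambda_1,\dots,\lambda_d$. As in [1], the inputs are the columns of $\mathbf X$, each presented at most once. Then $\|\mathbf x_t\|\le1$ and $\sum_t\mathbf x_t\mathbf x_t^\top\preceq\mathbf I$. A model $\mathbf u$ corresponds to the node function $\mathbf f=\mathbf X^\top\mathbf u$, which has the same norm.

Take $\mathbf A_0=\mu\operatorname{diag}(\lambda_1,\dots,\lambda_d)+\gamma\mathbf I$ with $\mu,\gamma>0$. The ridge term is needed because $\lambda_1=0$. By (4) and (6), ABS satisfies

$$\mathbb E[M]\le\Big(\frac12+\varepsilon\Big)L(\mathbf u)+\frac1h\Big[\frac{\varepsilon^2}{120}\big(\mu\,\mathbf f^\top\mathbf L\mathbf f+\gamma\|\mathbf f\|^2\big)+\frac{67}{\varepsilon^3}\sum_{i=1}^d\log\Big(1+\frac1{\mu\lambda_i+\gamma}\Big)\Big].$$

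Now suppose that $T=n$, $U=n^{O(1)}$, and $B\ge dn^{c}$ for a constant $c>0$. Then $D=O(d\log n)$ and $k_B=\Theta(\log n)$. By Theorem 3 the excess of GAS is $O_\varepsilon(d\log n+dn/B)$, so the logarithm no longer multiplies $n/B$.

## V. Lower Bounds

Call a sequence *separable* if $L(\mathbf u)=0$ for some $\|\mathbf u\|\le U$. Our hard sequences are separable, so the lower bounds hold whatever coefficient multiplies the hinge loss.

### A. Hard Instances

**Definition 3.** *An $N$-search of depth $J$ assigns to every $s\le J$ and every prefix $(i_1,\dots,i_{s-1})\in\{1,\dots,N\}^{s-1}$ a list of $N-1$ points in the unit ball. For every $(i_1,\dots,i_J)$ there must be a model $\mathbf u$ such that, at each stage $s$, the $i$-th point $\mathbf x$ of the list has $\mathbf u^\top\mathbf x\ge1$ if $i<i_s$, and $\mathbf u^\top\mathbf x\le-1$ if $i=i_s$. The cost of the search is the largest $\|\mathbf u\|^2$ used.*

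**Lemma 5.** *For $d,N\ge2$, there is an $N$-search in $\mathbb R^d$ of depth $J=\lfloor\Delta(\log N)/72\rfloor$ and cost at most $U^2$.*

*Proof:* Searches in orthogonal subspaces can be run one after another, and their depths and costs add. We use two building blocks.

*Packing.* Let $j\ge1$ and $r=N^{-1/j}$. A maximal $r$-separated subset of the unit ball of $\mathbb R^j$ is an $r$-cover, so by volume it contains $N$ points $\mathbf g_1,\dots,\mathbf g_N$. Use the inputs $(\mathbf g_i,\|\mathbf g_i\|^2,1)/\sqrt3$. The value $2\|\mathbf g_i-\mathbf g_{i_1}\|^2/r^2-1$ is a linear function of the input, with squared norm at most $3(16+4+4)/r^4$. This gives depth $1$ in dimension $j+2$ at cost at most $72N^{4/j}$.

*Nested intervals.* Start from $[0,1]$. At stage $s$, split the current interval into $N$ equal parts, list the inputs $(a,1)/\sqrt2$ for the division points $a$ in increasing order, and keep part $i_s$. After $J'$ stages, let $a^*$ be the midpoint of the last interval and take $\mathbf u=2\sqrt2N^{J'}(-1,a^*)$. This gives depth $J'$ in dimension $2$ at cost at most $16N^{2J'}$.

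Assume $J\ge1$. Put $k=\log N$, $\psi=\log(1+kU^2/d)$ and $\tau=Jk/d$, so that $\tau\le\psi/72$.

If $J\le d/6$, use $J$ packings with $j=\lfloor d/J\rfloor-2\ge d/(2J)$. Their cost is at most $72Je^{8\tau}$. If $J>d/6$, use $J''=\min(J,\lfloor d/2\rfloor)$ interval searches, each of depth $\lceil J/J''\rceil\le6J/d$, and discard surplus stages. Their cost is at most $16Je^{12\tau}$. In both cases the cost is at most

$$72\,\frac dk\,\tau e^{12\tau}\le\frac dk\,\psi e^{\psi/2}\le\frac dk(e^\psi-1)=U^2.\qquad■$$

### B. Optimality of the Trade-offs

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, and consider a sampler with $\mathbb E[Q]\le B$ on every separable sequence of length $T$.*

*(a) If $\Delta(k_B)\ge C$, then on some separable sequence $\mathbb E[M]\ge c\min\{T,\ D+T\Delta(k_B)/B\}$.*

*(b) If the sampler is conservative and $D\ge C$, then on some separable sequence $\mathbb E[M]\ge c\min\{T,\ TD/B\}$.*

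*Proof:* Given a search of cost at most $U^2$ and a block length $m$, draw $i_1,\dots,i_J$ independently and uniformly. Stage $s$ presents points $1,\dots,\min(i_s,N-1)$ of its list in order, each repeated in a *block* of $m$ rounds. The label is $+1$ for $i<i_s$ and $-1$ for $i=i_s$. Pad to length $T$ by repeating the last example. Every such sequence is separable, so it suffices to bound the mistakes on average over the draw.

First take $N=2$, $m=1$ and $J=\min(T,\lfloor D/72\rfloor)$, which Lemma 5 permits because $\Delta(\log2)\ge D$. Each of the first $J$ labels is a fair coin given the past, so $\mathbb E[M]\ge J/2$. This gives the term $D$ in (a), and it proves both parts when $B>T/8$. Assume from now on that $B\le T/8$.

*(a)* Let $N_0=\lceil576^2(e+B/D)^2\rceil$ and $J_0=\lfloor\Delta(\log N_0)/72\rfloor$. Since $\log N_0=O(k_B)$, we have $\Delta(\log N_0)=\Omega(\Delta(k_B))$. For $C$ large enough, therefore, $J_0\ge\Delta(\log N_0)/144$, and

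$$J_0N_0\ge\frac{DN_0}{144\log N_0}\ge\frac{D\sqrt{N_0}}{144}\ge4B.$$

Put $J=\min(J_0,2B)$, $N=\lceil4B/J\rceil$ and $m=\lfloor T/(6B)\rfloor$. Then $2\le N\le N_0$ and $4B\le JN\le6B$. Restricting the $N_0$-search of Lemma 5 gives an $N$-search of depth $J$, and its blocks fit into $T$ rounds.

Condition on $i_1,\dots,i_{s-1}$, on reaching block $i$ of stage $s$, and on the history so far. The label of the block is $-1$ with probability $1/(N-i+1)\in[1/N,1/2]$. Until its first query in the block, the sampler acts independently of that label. If it makes no query, each of its $m$ predictions is thus wrong with probability at least $1/N$. Otherwise it spends a query. The block therefore contributes at least $m/N$ to the conditional expectation of $M+(m/N)Q$.

A stage has $(N+1)/2-1/N\ge N/2$ blocks on average. Hence

$$\mathbb E[M]\ge\frac{Jm}2-\frac{mB}N\ge\frac{Jm}4=\Omega\big(\min\{T,\ T\Delta(k_B)/B\}\big).$$

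*(b)* Take $N=2$, $J=\min(\lfloor D/72\rfloor,4B)$ and $m=\lfloor T/(8B)\rfloor$, so that $Jm\le T/2$. Each stage is a single block. Let $\bar q_s$ be the query probability at the start of stage $s$. The label of that stage is a fair coin, independent of the current state and input.

Consider the separable sequence that agrees with ours before stage $s$ and then repeats the example of stage $s$ until round $T$. With probability $\frac12$ the prediction on this example is correct. The state then never changes, and the sampler queries with probability $\bar q_s$ in each of at least $T/2$ rounds. The budget forces $\mathbb E[\bar q_s]\le4B/T$.

On the original sequence the prediction at the start of stage $s$ is wrong with probability $\frac12$. With conditional probability at least $1-m\bar q_s$, no query occurs in the stage and the mistake is repeated $m$ times. Hence

$$\mathbb E[M]\ge\frac{Jm}2\Big(1-\frac{4mB}T\Big)\ge\frac{Jm}4=\Omega\big(\min\{T,\ TD/B\}\big).\qquad■$$

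**Discussion.** Theorems 1, 3 and 4 measure the worst-case value of aggressive updates. Suppose that $B\ge D$ and that the hypotheses of Theorem 4 hold.

- If $d\ge k_BU^2$, both optimal rates are $\Theta(U^2T/B)$, and aggressive updates gain only a constant factor.
- If $U^2\ge dk_B$, then $\Delta(k_B)=\Theta(D/k_B)$, and the gain is $\Theta(\min\{T/B,\ k_B\})$.

For example, when $U^2\ge d\log T$, GAS keeps the fully supervised excess $O(D)$ with $O(T/\log(e+T/D))$ queries. For $T$ much larger than $D$, every conservative sampler needs $\Omega(T)$ queries to do so.

## VI. Conclusion

We replaced the mistake bound of AGS by bounds that are logarithmic in the norm of the model and hold under a prescribed label budget. The trade-offs are optimal up to constant factors, both for conservative and for unrestricted samplers.

These results concern orders of growth. The constants, especially the capacity $K$, are large, so (6) need not be numerically smaller than (1) on a given data set, and we report no experiments. The lower bounds concern arbitrary vector sequences, and a particular graph known in advance may be easier. We leave open whether (9) can be attained in quadratic time per round.

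## Appendix

### A. Proof of Lemma 2

*Proof:* Let $\chi(l)=\sum_{j=0}^{l-1}4^j$. For a list of records and integers $l_i\ge j_i$, put $\mathbf A(l)=\mathbf A_0+\sum_i\omega_{l_i}\mathbf v_i\mathbf v_i^\top$, so that $\mathbf A(l)\preceq\mathbf A$. Define

$$\Phi=\min_{l_i\ge j_i}\Big[\log\frac{\det\mathbf A(l)}{\det\mathbf A_0}+\rho\sum_i\big(\chi(l_i)-\chi(j_i)\big)\Big].$$

The minimum exists because $\chi(l)\to\infty$. Initially $\Phi=0$, and at the end $\Phi\le H$. We track $\Phi$ through each change of the list.

*Promotion from level $j$.* The feasible set shrinks and the objective falls by $\rho4^j$. So $\Phi$ falls by at most $\rho4^j$.

*Insertion.* The new vector has $\mathbf v^\top\mathbf A^{-1}\mathbf v=\rho$, where $\mathbf A$ is the old matrix. If it is assigned level $0$, it multiplies $\det\mathbf A(l)$ by at least $1+\rho$, since $\mathbf A(l)\preceq\mathbf A$. If it is assigned a higher level, it adds at least $\rho$ to the penalty. So $\Phi$ rises by at least $\log(1+\rho)$.

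*Eviction.* The $K+1$ leverages sum to at most $d$, so the evicted record $(\mathbf v,c,j)$ has leverage $\tau\le d/(K+1)$. The matrix $\mathbf A'$ of the shortened list satisfies

$$\omega_j\mathbf v^\top(\mathbf A')^{-1}\mathbf v=\frac\tau{1-\tau}\le\frac d{K-d}\le\frac{\rho^3}{999}.$$

Let $l$ be a minimizer for the shortened list. If $l_i>j_i$, lowering $l_i$ by one saves $\rho4^{l_i-1}$ in penalty. It is a rank-one change that multiplies the determinant by at most $16$. Minimality thus gives $\rho4^{l_i-1}\le\log16$, and so $16^{l_i}\le124/\rho^2$. It follows that $\mathbf A'(l)\succeq(\rho^2/124)\mathbf A'$.

Extending $l$ by level $j$ for the evicted record gives a feasible choice for the old list. Therefore $\Phi$ falls by at most

$$\log\big(1+\omega_j\mathbf v^\top\mathbf A'(l)^{-1}\mathbf v\big)\le\frac{124}{\rho^2}\cdot\frac{\rho^3}{999}\le\frac\rho8.$$

There are at most $I$ evictions, and $\log(1+\rho)-\rho/8\ge\frac45\rho$. Summing all changes gives $\frac45\rho I-\rho W\le H$. ■

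### B. Proof of Lemma 3

*Proof:* Apply Lemma 1 to $\eta\mathbf u$, and write $\ell_t=\ell_t(\mathbf u)$. Since $y_t\mathbf u^\top\mathbf x_t\ge1-\ell_t$ and $y_t\mathbf w_t^\top\mathbf x_t=\zeta(1-2b_t)$,

$$e_t\ge\kappa_t(2\zeta b_t+\rho/2)-\eta\ell_t.$$

We have $b_t\ge0$, and the map $e\mapsto e-\varepsilon|e|$ is increasing and superadditive. Hence the three kinds of step satisfy

$$\begin{aligned}\text{full:}\quad&e_t-\rho/2\ge2\zeta b_t-\eta\ell_t,\\\text{promotion:}\quad&e_t-\rho/2\ge2\zeta\kappa_tb_t-\eta\ell_t-\rho/2,\\\text{insertion:}\quad&e_t-\varepsilon|e_t|-\rho\ge\zeta\kappa_tb_t-(1+\varepsilon)\eta\ell_t-\rho.\end{aligned}$$

The definitions of $\rho,\eta,\zeta$ and the condition $\varepsilon\le\frac12$ give

$$\frac{(1+\varepsilon)\eta}{2\zeta}=\frac12+\varepsilon,\qquad\frac\rho{2\zeta}\le\frac13,\qquad\frac{\eta^2}{4\zeta}\le\frac{\varepsilon^2}{120},\qquad\frac{15\varepsilon^2}{128\cdot2\zeta}\ge3.$$

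Let $\mathcal F$ be the set of full steps. Dividing Lemma 1 by $2\zeta$, we obtain

$$\sum_{t\in\mathcal F}b_t+\sum_{t\in\mathcal U\setminus\mathcal F}\frac{\kappa_tb_t}2+3W\le\Big(\frac12+\varepsilon\Big)\sum_{t\in\mathcal U}\ell_t+\frac{\varepsilon^2}{120}\|\mathbf u\|_{\mathbf A_0}^2+\frac I3+\frac P6.\tag{10}$$

Put $G_t=\min(b_t,1)(1+\Theta_t)$. If $|p_t|\le1$, then $G_t=b_t\le1$. Otherwise $y_t=-\operatorname{sign}(p_t)$, so the step length in Definition 2 is $\kappa_t$, and $G_t=1+\kappa_t(b_t-1)/2$. In both cases

$$G_t\le\min\{b_t,\ 1+\kappa_tb_t/2\}.$$

Use the first bound on $\mathcal F$ and the second on the other $I+P$ steps. By (10), $\sum_{t\in\mathcal U}G_t$ exceeds the first two terms on the right of (10) by at most $\frac43I+\frac76P-3W$. By Lemma 2 and $P\le W$, this is at most

$$\frac{5H}{3\rho}+\Big(\frac53+\frac76-3\Big)W\le\frac{67}{\varepsilon^3}H.\qquad■$$

### C. Computing the Estimates in Algorithm 3

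Only the running time in Theorem 3 depends on the following consequence of the sampling and rounding algorithms of Lovász and Vempala [22]. Let $F$ be convex and $G$-Lipschitz on a ball of radius $R$ in $\mathbb R^d$. Then the density proportional to $e^{-F}$ on that ball can be sampled within total variation distance $\xi$, using a number of operations and evaluations of $F$ polynomial in $d$, $\log(2+GR)$ and $\log(1/\xi)$.

The density $\pi$ is proportional to $\pi_1e^{-F_0}$, where $F_0=\sum_t\beta_t\ell_t$ is convex and nonnegative. By Jensen's inequality, $\int e^{-F_0}d\pi_1\ge e^{-kT(1+\sigma_0)}$, so $\pi\le e^{kT(1+\sigma_0)}\pi_1$. The Gaussian tail bound then shows that $\pi$ has mass at most $\delta/8$ outside a ball of radius polynomial in $d,T,U$. On that ball, $-\log\pi$ is convex with a Lipschitz constant polynomial in the same quantities.

We can therefore draw independent samples whose law is within $\delta/4$ of $\pi$. By Hoeffding's inequality, $O(\delta^{-2}\log T)$ samples estimate both $\alpha_{+1}$ and $\alpha_{-1}$ to within $\delta/2$, with failure probability at most $T^{-2}$. Since $1/\delta=(B/D)^{3/4}\le2T$, the total time is polynomial in $d$, $T$ and $\log(2U)$. A union bound over the rounds gives failure probability at most $1/T$. ■
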